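\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bD}{\mathbf D}
\newcommand{\setR}{\mathbb R}
\newcommand{\loss}{\mathcal L}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}

\title{The Benefits of Saturation:\\
Sharp Sublinear Resilience for Scoring from Comparisons and Ratings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far can $\Delta$ edits of a dataset move the scores learned from it?
For the SCoRa model of Fageot et al.\ (2026), the known guarantee is linear in $\Delta$.
We show that the worst case is sublinear when the initial scores are bounded.
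Without embeddings, and for finitely supported root laws, it is of order $\Delta^{3/4}$ in
Euclidean norm and $\Delta^{1/2}$ for each score, whatever the number of entities, the number of
observations and the comparison graph.
For one-hot embeddings nested to depth $H$, the exponents are $1-2^{-H-1}$ and $1-2^{-H}$.
Our upper and lower bounds match jointly in $\Delta$, the prior variance and the size of the
initial estimate. Uniform root laws give the same exponents.
For balanced datasets under additions and removals, we obtain more.
With uniform root laws, we determine the worst case of every embedding within a factor $1.62$.
Without embeddings, we find the exact extremal dataset, and the sharp bound
$\sigma\sqrt{2\Delta\log k}$ on each score for $k$-ary feedback and prior variance $\sigma^2$.
\end{abstract}

\section{Introduction}

Scores learned from human feedback decide which videos are recommended and which language models
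lead public rankings. Part of this feedback may be forged, mistaken or withdrawn.
One would therefore like to bound the effect of any $\Delta$ edits, without assuming that the rest
of the data follows a statistical model.

\citet{scora} introduced SCoRa, which learns scores from both comparisons and ratings.
They reduced it to a generalized Bradley--Terry (GBT) model, and derived from this reduction their
quantitative guarantee, Lipschitz resilience (their Proposition~3.6).
If $\Delta$ edits turn the estimated scores $\theta$ and threshold $\theta_0$ into $\theta'$ and
$\theta_0'$, then
\begin{equation}\label{eq:old}
\max\Big\{\frac{\|\theta'-\theta\|_2}{\|x\|_2},\ |\theta_0'-\theta_0|\Big\}
\le 4R\sigma^2\max\{1,\max_a\|x_a\|_2\}\,\Delta .
\end{equation}
Here $x$ is the embedding matrix, $R$ the largest feedback value and $\sigma^2$ the largest prior
variance. This bound allows the thousandth edit to move the scores as much as the first.

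So, \emph{do the effects of edits really add up?}
For the embeddings used in the SCoRa experiments, we show that they stop doing so once
$\sigma^2\Delta$ is large compared with the initial estimate, and we find the rates that then take
over (Table~\ref{tab}).

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & $\|\theta'-\theta\|_2/\|x\|_2$ & $\|\theta'-\theta\|_\infty$\\
\midrule
Strong convexity \citep{gbt,scora} & $O(\Delta)$ & $O(\Delta)$\\
\midrule
No embedding & $\Theta(\Delta^{3/4})$ & $\Theta(\Delta^{1/2})$\\
Identity and one-hot classes & $\Theta(\Delta^{7/8})$ & $\Theta(\Delta^{3/4})$\\
Nested classes of depth $H$ & $\Theta(\Delta^{1-2^{-H-1}})$ & $\Theta(\Delta^{1-2^{-H}})$\\
\bottomrule
\end{tabular}
\caption{Worst effect of $\Delta$ edits, over all embeddings of each type and all datasets whose
estimate has coordinates bounded by a fixed constant. Root laws are finitely supported or uniform.
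For uniform laws at depth one, $\Delta^{1/2}$ becomes $(\Delta\log\Delta)^{1/2}$.}
\label{tab}
\end{table}

\paragraph{Related works.}
Lipschitz resilience of GBT models is due to \citet{gbt}, with the bound
$4\sqrt2R\sigma^2\Delta$. Embeddings, including one-hot encodings, were added by
\citet{lineargbt}. Both that bound and \eqref{eq:old} rest on the strong convexity of the prior,
as do classical stability bounds for regularized learning \citep{bousquet,chaudhuri}.
We know of no earlier sublinear bound for these estimators that is uniform over comparison graphs
and dataset sizes. Letting a sensitivity bound depend on the initial dataset is an idea from
differential privacy \citep{nissim}.

The fragility of Bradley--Terry leaderboards was studied by \citet{huang} and \citet{oyarhoseini},
who use influence approximations to find harmful edits of given datasets.
\citet{yangma} prove entrywise error bounds on general graphs that survive an adversarial choice of
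additional pairs. Their outcomes follow the model and their bounds depend on graph connectivity,
whereas our data are arbitrary.

Our proofs sum optimality conditions over level sets and compare the result with a one-dimensional
problem. We borrow this strategy from the symmetrization method of \citet{talenti}.
For Bradley--Terry models, arguments on cuts go back at least to \citet{ford}, and level sets of the
estimation error are used by \citet{yangma}.

\paragraph{Contributions.}
First, we prove a resilience bound for arbitrary embeddings that implies \eqref{eq:old}
(Theorem~\ref{thm:general}). It comes from a new inequality on the residuals that cross a cut.

Second, as our main result, we determine the worst case for nested one-hot embeddings up to
constants (Theorems~\ref{thm:nested} and~\ref{thm:lower}). The bound depends on the data only
through the largest coordinate of the initial estimate, which is known once the model is fitted.

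Third, for balanced datasets, we show that the general bound is tight for each embedding under
uniform root laws (Theorem~\ref{thm:each}), and we solve the case without embeddings exactly
(Theorem~\ref{thm:exact}).

\paragraph{Structure.}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:upper} states the guarantees, and
Section~\ref{sec:lower} shows that they are sharp. Section~\ref{sec:conclusion} discusses their
limits. The appendices contain the proofs.

\section{The SCoRa Model}\label{sec:model}

\subsection{Observations and MAP Estimation}

Each entity $a\in[A]$ has a feature vector $x_a\in\setR^D$ and a score $\theta_a=x_a^\top\beta$.
The matrix $x$ has columns $x_a$ and operator norm $\|x\|_2$.
As in Theorem~2.5 of \citet{scora}, a rating is a comparison with an extra entity $0$, whose score
is the threshold $\theta_0$. We write $V=\{0\}\cup[A]$, $\bar\theta=(\theta_a)_{a\in V}$ and
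$\bar\beta=(\beta,\theta_0)$.

Comparisons have root law $f$ and ratings have root law $g$. Throughout, root laws are symmetric,
compactly supported and not point masses. (Without compact support, \eqref{eq:old} is infinite.)
Let $R_f$ be the largest point in the support of $f$, let $R=\max\{R_f,R_g\}$, and define
\[
\Phi_f(s)=\log\int e^{sr}\,df(r),\qquad
\tau_f(s)=R_f-\Phi_f'(s),\qquad
\Psi_f(s)=R_fs-\Phi_f(s)=\int_0^s\tau_f .
\]
The function $\Phi_f$ is even and strictly convex. The function $\tau_f$ is positive and strictly
decreasing, with $\tau_f(0)=R_f$.

A dataset $\bD$ is a finite multiset of observations $(a,b,r)$, with $a\ne b$ in $V$ and $r$ in the
support of the root law. That law is $g$ if $0\in\{a,b\}$ and $f$ otherwise, and we drop it from
the notation when it is clear. We identify $(a,b,r)$ with $(b,a,-r)$.

The priors are $\beta\sim\mathcal N(0,\sigma_\beta^2I)$ and $\theta_0\sim\mathcal N(0,\sigma_0^2)$,
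and $\sigma=\max\{\sigma_\beta,\sigma_0\}$. It is convenient to set
\[
w=(\beta/\sigma_\beta,\ \theta_0/\sigma_0),\qquad
\xi_a=(\sigma_\beta x_a,\ 0),\qquad \xi_0=(0,\ \sigma_0),
\]
so that $\theta_a=\xi_a^\top w$ for all $a\in V$.
The maximum a posteriori (MAP) estimate is the unique minimizer of
\begin{equation}\label{eq:loss}
\loss(w\mid\bD)=\tfrac12\|w\|_2^2+
\sum_{(a,b,r)\in\bD}\big[\Phi(\theta_a-\theta_b)-r(\theta_a-\theta_b)\big].
\end{equation}

\subsection{Edits and Residuals}

An \emph{edit} adds an observation, removes one, or changes the value $r$ of one.
From now on, $\bD'$ is obtained from $\bD$ by at most $\Delta\ge1$ edits.
The symbols $w,\beta,\theta$ refer to the MAP estimate for $\bD$, and primed symbols to that for
$\bD'$.

The \emph{residual} of $a\in V$ is $y_a=\sum[r-\Phi'(\theta_a-\theta_b)]$, where the sum runs over
the observations of $\bD$ that involve $a$, written as $(a,b,r)$.
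Symmetry and the optimality condition give
\begin{equation}\label{eq:foc}
\sum_{a\in V}y_a=0,\qquad w=\sum_{a\in V}y_a\xi_a .
\end{equation}
We call $\bD$ \emph{balanced} if, for each $a\in V$, the values $r$ of these observations sum to
zero. In that case $w=0$ and $y=0$.

\subsection{Saturation}

The quantity $\tau(s)$ is the largest residual that one observation can have at score difference
$s$. Our bounds exploit its decay.

\begin{definition}
A root law \emph{saturates at order} $p\in\{1,2\}$, with constant $\kappa\ge2$, if
\[
\tau(s+\gamma)\le\tau(s)\,\min\{1,\kappa(1+|s|)/\gamma\}^p
\qquad\text{for all }s\in\setR,\ \gamma>0 .
\]
A model saturates at order $p$ if both of its root laws do. Order $2$ implies order $1$.
\end{definition}

\begin{proposition}\label{prop:sat}
Every finitely supported root law saturates at order $2$.
The uniform law on $[-1,1]$ saturates at order $1$ with $\kappa=2$, and satisfies
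\begin{equation}\label{eq:unif}
1/(1+s)\le\tau(s)\le\min\{1,1/s\}\qquad\text{for }s\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sat}.
\end{proof}

This covers the binary Bradley--Terry model, and all the root laws from which \citet{scora}
generate data.

\section{Sublinear Resilience of SCoRa}\label{sec:upper}

\subsection{Arbitrary Embeddings}

Given a finite family $v$ of real numbers, let $\gamma_1,\gamma_2,\dots$ be the gaps between
consecutive values after sorting. Its range and its \emph{truncated range} at scale $T>0$ are
\[
\osc(v)=\sum_j\gamma_j,\qquad \Gamma_T(v)=\sum_j\min\{\gamma_j,T\}.
\]
We measure an embedding by its diameter $d=\max_{a,b\in V}\|\xi_a-\xi_b\|_2$ and by
\begin{equation}\label{eq:omega}
\omega(K,T)=\sup\big\{\|u\|_2:\ \|u\|_2^2\le K\,\Gamma_T\big((\xi_a^\top u)_{a\in V}\big)\big\}.
\end{equation}
There are $A$ gaps, and their sum is at most $d\|u\|_2$. Hence
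$\omega(K,T)\le\min\{dK,\sqrt{AKT}\}$.

\begin{theorem}[Resilience for any embedding]\label{thm:general}
Suppose that the model saturates at order $1$. Let $T=\kappa(1+\osc(\bar\theta))$ and
$M=\frac12\sum_a|y_a|$. Then
\[
\|w'-w\|_2\le\min\big\{2Rd\Delta,\ \ \omega(2R\Delta,T)+dM\big\}.
\]
The first of the two bounds holds without saturation.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

The first bound is the usual linear one. It implies \eqref{eq:old}, because
$\|\bar\beta'-\bar\beta\|_2\le\sigma\|w'-w\|_2$ and $d\le2\sigma\max\{1,\max_a\|x_a\|_2\}$.
The second grows at most like $\sqrt{A\Delta}$.

\begin{remark}\label{rem:M}
The term $dM$ cannot be dropped in general. Take one feature, with $(x_1,x_2,x_3)=(0,1/m,1)$.
Let $\bD$ consist of $\Delta$ copies of $(1,3,R_f)$ and $m\Delta$ copies of $(2,1,R_f)$, so that
$w=0$. Removing the first group gives $\beta'=\sigma_\beta^2\Delta\,\tau_f(\beta'/m)$, which tends
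to $\sigma_\beta^2R_f\Delta$ as $m\to\infty$.
\end{remark}

\subsection{Nested Embeddings}

For categorical features that refine one another, the dependence on $A$ and $M$ disappears.

\begin{definition}
An embedding is \emph{nested of depth $H$} if the features are the non-root nodes of a rooted tree
of height at most $H$, each entity $a$ is attached to a node, and $x_a$ is the indicator vector of
the path from the root to that node.
\end{definition}

The identity matrix is nested of depth $1$. Its concatenation with a one-hot encoding of classes is
nested of depth $2$. These are the two embeddings in the experiments of \citet{scora}.
Videos grouped into channels, which are grouped into topics, give depth $3$.

\begin{theorem}[Sublinear resilience]\label{thm:nested}
Suppose that the embedding is nested of depth $H$ and that the model saturates at order $p$.
Let $B\ge\|\bar\beta\|_\infty$, and set
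\[
\lambda=\sigma^2\Delta,\qquad \eta=\min\Big\{1,\frac{1+B}{\lambda}\Big\}^{2^{-H}} .
\]
There is a constant $C$, depending only on $H$, $R$ and $\kappa$, such that
\begin{align}
\frac{\|\theta'-\theta\|_2}{\|x\|_2}\le\|\bar\beta'-\bar\beta\|_2&\le C\lambda\sqrt\eta,
\label{eq:two}\\
\|\bar\theta'-\bar\theta\|_\infty&\le
\begin{cases}
C\lambda\eta\sqrt{1+\log(1/\eta)}&\text{if }p=H=1,\\
C\lambda\eta&\text{otherwise.}
\end{cases}\label{eq:sup}
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:nested}.
\end{proof}

Nothing is assumed about the edited dataset or its estimate. Without embeddings, \eqref{eq:two}
reads
\[
\|\bar\theta'-\bar\theta\|_2\le
C\min\big\{\sigma^2\Delta,\ (\sigma^2\Delta)^{3/4}(1+\|\bar\theta\|_\infty)^{1/4}\big\}.
\]
Even for a single edit, this lowers the dependence on a weak prior from $\sigma^2$ to
$\sigma^{3/2}$.

\section{Which Datasets Are the Most Fragile?}\label{sec:lower}

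\subsection{Matching Lower Bounds}

The rates of Theorem~\ref{thm:nested} are attained by removals alone.

\begin{theorem}[Sharpness for nested embeddings]\label{thm:lower}
Fix $H\ge1$ and saturating root laws $f,g$. There is $c>0$ with the following property.
For all $\Delta\ge1$, $B\ge0$ and $\sigma_\beta\ge\sigma_0>0$, there are a nested embedding of
depth $H$, a dataset $\bD$ with $\|\bar\beta\|_\infty\le B$, and $\Delta$ comparisons whose removal
gives
\[
\frac{\|\theta'-\theta\|_2}{\|x\|_2}\ge c\lambda\sqrt\eta
\qquad\text{and}\qquad
\|\theta'-\theta\|_\infty\ge c\lambda\eta .
\]
The embedding is the identity if $H=1$, and the identity with one-hot classes if $H=2$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Taking $B\ge\lambda$ shows that no sublinear bound holds uniformly over all datasets.
Some dependence on the initial data is thus needed to improve the order of \eqref{eq:old}.

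In Theorem~\ref{thm:lower}, we choose the embedding. The next result holds for every embedding.

\begin{theorem}[Sharpness for each embedding]\label{thm:each}
Let $f$ and $g$ be uniform on $[-1,1]$. For every embedding, all prior variances and all
$\Delta\ge1$,
\[
\tfrac{\sqrt5-1}{2}\,\omega(\Delta,1)\ \le\ \sup\|w'-w\|_2\ \le\ \omega(\Delta,1),
\]
where the supremum is over balanced $\bD$ and over $\bD'$ obtained by at most $\Delta$ additions
and removals.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:each}.
\end{proof}

\subsection{A Case with an Exact Answer}

Arrange $V$ in a cycle, and let each entity beat the next one $\Delta$ times with the maximal
value. This Condorcet cycle is balanced. Removing the $\Delta$ observations of one link leaves a
path, whose vector of MAP scores we denote by $\pi\in\setR^{A+1}$.

\begin{theorem}[The Condorcet cycle is extremal]\label{thm:exact}
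Let $x=I_A$, $f=g$ and $\sigma_\beta=\sigma_0$. If $\bD$ is balanced and $\bD'$ is obtained by at
most $\Delta$ additions and removals, then $\|\bar\theta'-\bar\theta\|\le\|\pi\|$ for every
permutation-invariant norm. Moreover, with $\lambda=\sigma^2\Delta$, the quantity
$W=\sup_A\|\pi\|_\infty$ is finite and satisfies
\begin{equation}\label{eq:W}
\sup_{s>0}\big(\sqrt{2\lambda\Psi(s)}-s\big)\le W\le\sqrt{2\lambda\Psi(W)} .
\end{equation}
For the $k$-ary root law, $W\le\sqrt{2\lambda\log k}$, and $W\sim\sqrt{2\lambda\log k}$ as
$\lambda\to\infty$. For the uniform root law, $W\sim\sqrt{\lambda\log\lambda}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\subsection{Intuition}

The following picture is informal, and the proofs do not rely on it.

\paragraph{Wide gaps carry little force.}
Think of residuals as forces. The edits exert a force of order $\Delta$ across any cut.
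Once the two sides have moved far apart, the observations that favored the upper side are
saturated and stop pushing. A large displacement must therefore be relayed by many entities in
small steps.

\paragraph{Relays are expensive.}
Without embeddings, moving a score by $h$ takes about $h$ relays, and the prior pulls each of them
back with a force of order $h$. Thus $h^2\approx\Delta$, and the Euclidean displacement is
$h^{3/2}\approx\Delta^{3/4}$. A class feature lifts many relays at the price of one, so each level
of nesting raises the exponent.

\section{Conclusion}\label{sec:conclusion}

We replaced the linear resilience guarantee of SCoRa by sharp sublinear ones, whose exponents
quantify how much resilience is lost by sharing features among entities.
Some questions remain open. Theorem~\ref{thm:each} is limited to uniform root laws and balanced
data. The logarithm in \eqref{eq:sup} is necessary for each fixed $B$ by Theorem~\ref{thm:exact},
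but we have not shown that it is needed when $B$ grows with $\lambda$.
Finally, our lower bounds use cyclic data with many repeated comparisons, and typical datasets may
be far more resilient.

\section*{Impact Statement}

These results can help a platform bound the effect of forged or deleted feedback.
They control scores, so they do not prevent a few edits from swapping two nearly tied entities.

\begin{thebibliography}{99}
\bibitem[Bousquet and Elisseeff(2002)]{bousquet}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.

\bibitem[Chaudhuri et~al.(2011)]{chaudhuri}
K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate. Differentially private empirical risk
minimization. \emph{JMLR}, 12, 2011.

\bibitem[Fageot et~al.(2024)]{gbt}
J.~Fageot, S.~Farhadkhani, L.-N. Hoang, and O.~Villemaud. Generalized Bradley--Terry models for
score estimation from paired comparisons. \emph{AAAI}, 2024. arXiv:2308.08644.

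\bibitem[Fageot et~al.(2025)]{lineargbt}
J.~Fageot, P.~Blanchard, G.~Bareilles, and L.-N. Hoang. Generalizing while preserving monotonicity
in comparison-based preference learning models. arXiv:2506.08616, 2025.

\bibitem[Fageot et~al.(2026)]{scora}
J.~Fageot, M.~Grossglauser, L.-N. Hoang, M.~Tacchi-B\'enard, and O.~Villemaud. The benefits of
diversity: Combining comparisons and ratings for efficient scoring. arXiv:2602.08033, 2026.

\bibitem[Ford(1957)]{ford}
L.~R. Ford, Jr. Solution of a ranking problem from binary comparisons.
\emph{Amer. Math. Monthly}, 64, 1957.

\bibitem[Huang et~al.(2025)]{huang}
J.~Y. Huang, Y.~Shen, D.~Wei, and T.~Broderick. Dropping just a handful of preferences can change
top large language model rankings. arXiv:2508.11847, 2025.

\bibitem[Marshall et~al.(2011)]{marshall}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its
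Applications}. Springer, second edition, 2011.

\bibitem[Nissim et~al.(2007)]{nissim}
K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data
analysis. \emph{STOC}, 2007.

\bibitem[Oyarhoseini et~al.(2026)]{oyarhoseini}
H.~Oyarhoseini, J.~Lin, and A.-H. Karimi. A unified perturbation framework for analyzing
leaderboard stability and manipulation. arXiv:2605.15761, 2026.

\bibitem[Talenti(1976)]{talenti}
G.~Talenti. Elliptic equations and rearrangements.
\emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, 3, 1976.

\bibitem[Yang and Ma(2026)]{yangma}
Y.~Yang and C.~Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general
comparison graphs. arXiv:2610.09030, 2026.
\end{thebibliography}

\appendix

\section{Saturation and the Cut Inequality}

In all proofs, $u=w'-w$ and $v=\bar\theta'-\bar\theta$ unless stated otherwise, so that
$v_a=\xi_a^\top u$. We write $y(S)=\sum_{a\in S}y_a$.

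\subsection{Saturating Root Laws (Proposition~\ref{prop:sat})}\label{app:sat}

\begin{proof}[Proof of Proposition~\ref{prop:sat}]
Since $\tau$ decreases and $\kappa\ge2$, only $\gamma\ge2|s|$ needs attention.
In that case $s+\gamma\ge\gamma/2$.

For the uniform law, $\tau(s)=1/s-2/(e^{2s}-1)$, and \eqref{eq:unif} follows from
$e^{2s}-1\ge2s(1+s)$ for $s\ge0$. Hence $\tau(s)\ge1/(1+|s|)$ for all $s$, while
$\tau(s+\gamma)\le2/\gamma$.

For a finitely supported law,
\[
\tau(s)=\frac{\sum_rf(r)(R_f-r)e^{-s(R_f-r)}}{\sum_rf(r)e^{-s(R_f-r)}} .
\]
If $\alpha$ is the distance between the two largest support points, there are $c_1,c_2>0$ such
that $c_1e^{-\alpha s}\le\tau(s)\le c_2e^{-\alpha s}$ for $s\ge0$. For $s<0$ we have
$\tau(s)\ge c_1$. In both cases $\tau(s+\gamma)/\tau(s)\le(c_2/c_1)e^{-\alpha\gamma/2}$, which is
at most $(\kappa/\gamma)^2$ for a large enough $\kappa$.
\end{proof}

\subsection{The Cut Inequality}

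\begin{lemma}\label{lem:cut}
Let $S\subseteq V$ and $\gamma\ge0$ satisfy $v_a-v_b\ge\gamma$ for all $a\in S$, $b\notin S$.
Let $\rho\in[0,1]$ satisfy $\tau(s+\gamma)\le\rho\,\tau(s)$ for both root laws and all
$|s|\le\osc(\bar\theta)$. Then, with $K=2R\Delta$,
\begin{equation}\label{eq:cut}
y'(S)\le\rho\,(y(S)+K),\qquad\text{and hence}\qquad
y'(S)-y(S)\le\rho K+(1-\rho)|y(S)| .
\end{equation}
If $\bD$ is balanced and the edits are additions and removals, one can take $K=R\Delta$.
\end{lemma}

\begin{proof}
Observations inside $S$ cancel in $y(S)$ and $y'(S)$. So both are sums over the crossing
observations $(a,b,r)$, with $a\in S$ and $b\notin S$.
For such an observation of $\bD'$, put $s=\theta_a-\theta_b$ and
$s'=\theta_a'-\theta_b'\ge s+\gamma$. Since $\tau(0)-r\ge0$ and $\rho\le1$,
\[
r-\Phi'(s')=\tau(s')-(\tau(0)-r)\le\rho\,\tau(s)-\rho\,(\tau(0)-r)=\rho\,(r-\Phi'(s)).
\]
Therefore $y'(S)\le\rho Y$, where $Y$ is the sum of $r-\Phi'(s)$ over the crossing observations of
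$\bD'$. The same sum over $\bD$ is $y(S)$. Each edit changes this sum by at most $2R$, so
$Y\le y(S)+2R\Delta$. If $\bD$ is balanced, then $s=0$, and an addition or a removal changes the sum
by at most $R$.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}

\subsection{Arbitrary Embeddings (Theorem~\ref{thm:general})}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Sort $V$ by decreasing $v$. Let $S_j$ consist of the first $j$ entities, and let $\gamma_j$ be the
gap that follows them. By \eqref{eq:foc} and summation by parts,
\begin{equation}\label{eq:energy}
\|u\|_2^2=\sum_a(y_a'-y_a)v_a=\sum_{j=1}^A\gamma_j\big(y'(S_j)-y(S_j)\big).
\end{equation}
Lemma~\ref{lem:cut} with $\rho=1$ gives
\begin{equation}\label{eq:linear}
\|u\|_2^2\le K\osc(v),\qquad K=2R\Delta .
\end{equation}
As $\osc(v)\le d\|u\|_2$, the first bound follows.

Now take $\rho=\min\{1,T/\gamma_j\}$. Since $|y(S_j)|\le M$, we obtain
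$\|u\|_2^2\le K\Gamma_T(v)+dM\|u\|_2$.
We may assume $\|u\|_2>dM$. With $t=1-dM/\|u\|_2\in(0,1]$, the inequality reads
$t\|u\|_2^2\le K\Gamma_T(v)$. Hence
\[
\|tu\|_2^2\le Kt\,\Gamma_T(v)\le K\,\Gamma_T(tv).
\]
By \eqref{eq:omega}, $\|u\|_2-dM=\|tu\|_2\le\omega(K,T)$.
\end{proof}

\subsection{Nested Embeddings (Theorem~\ref{thm:nested})}\label{app:nested}

Put $Q=2^H$ and $\varepsilon=1/(2Q-1)$. We first bound the truncated range on a tree.

\begin{lemma}\label{lem:tree}
Give each non-root node $\nu$ of a tree of height at most $H$ a weight $\delta_\nu\in\setR$.
Let $v_\nu$ be the sum of the weights on the path from the root to $\nu$, with value $0$ at the
root. Then, for all $T>0$,
\[
\osc(v)\le\sqrt{2H}\,\|\delta\|_2,\qquad
\Gamma_T(v)\le6H\,\|\delta\|_2^{1-\varepsilon}\,T^{\varepsilon}.
\]
\end{lemma}

\begin{proof}
Two nodes are joined by at most $2H$ edges, so the first claim is the Cauchy--Schwarz inequality.
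For the second, assume $\varrho=\|\delta\|_2>0$ and put $q=(T/\varrho)^\varepsilon$.
We must show that $\Gamma_T(v)\le6H\varrho q$. For $q>1/2$, this follows from the first claim.

Let $q\le1/2$, and set $t_k=\varrho q^{2^k-1}$ for $1\le k\le H+1$. Then
\[
t_1=\varrho q,\qquad t_{H+1}=T,\qquad t_{k+1}\le t_k/4,\qquad
\varrho^2t_{k+1}/t_k^2=\varrho q .
\]
Mark the root, and each node $\nu$ of depth $k\ge1$ with $|\delta_\nu|>t_k$.
At most $\varrho^2/t_k^2$ nodes of depth $k\ge1$ are marked.
Assign each node $\nu$ to its deepest marked ancestor $\mu$, possibly $\nu$ itself.
If $\mu$ has depth $k$, then $|v_\nu-v_\mu|\le t_{k+1}+\dots+t_H$.
So the intervals $[v_\nu,v_\nu+T]$ of the nodes assigned to $\mu$ lie in one interval of length at
most $2(t_{k+1}+\dots+t_{H+1})\le\frac83t_{k+1}$.
The union of all the intervals $[v_\nu,v_\nu+T]$ has length $\Gamma_T(v)+T$. Therefore
\[
\Gamma_T(v)\le\frac83\Big(t_1+\sum_{k=1}^H\frac{\varrho^2t_{k+1}}{t_k^2}\Big)
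=\frac83(H+1)\varrho q\le6H\varrho q .\qedhere
\]
\end{proof}

The next lemma gives a finer estimate at depth one.

\begin{lemma}\label{lem:one}
Let $z_1\ge\dots\ge z_m>z_{m+1}=0$, with gaps $\gamma_j=z_j-z_{j+1}$, and let $\varphi\ge0$ be
nonincreasing. If $z_1+\dots+z_j\le\varphi(\gamma_j)$ whenever $\gamma_j>0$, then
$z_1^2\le2\int_0^{z_1}\varphi$.
\end{lemma}

\begin{proof}
We have
$z_1^2=\sum_j(z_j+z_{j+1})\gamma_j\le2\int_0^{z_1}\sum_{j:\gamma_j>s}z_j\,ds$.
If the inner sum is nonempty and $i$ is its last index, then it is at most
$z_1+\dots+z_i\le\varphi(\gamma_i)\le\varphi(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
Attach entity $0$ to a new child of the root, so that the non-root nodes index $\bar\beta$.
Let $\sigma_\nu\le\sigma$ be the prior standard deviation of $\bar\beta_\nu$, and let $V_\nu$ be
the set of entities attached at or below $\nu$.
By \eqref{eq:foc}, $y(V_\nu)=\bar\beta_\nu/\sigma_\nu^2$, and likewise for $y'$.
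Put $\delta=\bar\beta'-\bar\beta$, and extend $v$ to all nodes as in Lemma~\ref{lem:tree}. Set
\[
K=2R\Delta,\qquad \Lambda=2\sigma^2K=4R\lambda,\qquad T=\kappa(1+2HB).
\]
Note that $\osc(\bar\theta)\le2HB$ and $T\ge2B$.

\emph{Step 1: the weight that crosses a gap.}
Let $\gamma_j>0$ be the gaps between consecutive distinct values of $v$ over all nodes.
Let $\chi_j(\nu)$ be $1$ if $v_\nu$ is above gap $j$ and $0$ otherwise, and let $S_j$ be the set
of entities above that gap. Let $N_j$ be the set of nodes at which $\chi_j$ differs from its value
at the parent. For $\nu\in N_j$, the difference is $\sign(\delta_\nu)$, and
$|\delta_\nu|\ge\gamma_j$. For every $\nu$,
\begin{equation}\label{eq:layers}
|\delta_\nu|=\sum_{j:\,\nu\in N_j}\gamma_j .
\end{equation}
Telescoping $\chi_j$ along paths from the root, and using $y(V)=0$, we get
\[
y(S_j)=\sum_{\nu\in N_j}\sign(\delta_\nu)\,y(V_\nu)
=\sum_{\nu\in N_j}\sign(\delta_\nu)\,\bar\beta_\nu/\sigma_\nu^2 .
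\]
The same identity holds for $y'$ and $\bar\beta'$. Consequently
\[
F_j:=y'(S_j)-y(S_j)=\sum_{\nu\in N_j}|\delta_\nu|/\sigma_\nu^2,
\qquad |y(S_j)|\le(B/\gamma_j)F_j .
\]
Lemma~\ref{lem:cut} gives $F_j\le K$. If $\gamma_j>T$, it also gives
$F_j\le K(T/\gamma_j)^p+F_j/2$. In all cases,
\begin{equation}\label{eq:P}
P_j:=\sum_{\nu\in N_j}|\delta_\nu|\le\Lambda\min\{1,T/\gamma_j\}^p .
\end{equation}

\emph{Step 2: the Euclidean norm.}
By \eqref{eq:layers} and \eqref{eq:P}, $\|\delta\|_2^2=\sum_j\gamma_jP_j\le\Lambda\Gamma_T(v)$.
Since $\Gamma_T\le\osc$, the first claim of Lemma~\ref{lem:tree} gives
$\|\delta\|_2\le\sqrt{2H}\Lambda$ and $\osc(v)\le2H\Lambda$.
The root has value $0$, so $\|v\|_\infty\le\osc(v)$. This proves the theorem when $\eta=1$.

From now on $\eta<1$. The second claim of Lemma~\ref{lem:tree} gives
$\|\delta\|_2^{1+\varepsilon}\le6H\Lambda T^\varepsilon$, that is,
\[
\|\delta\|_2\le(6H\Lambda)^{1-1/(2Q)}\,T^{1/(2Q)} .
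\]
Together with $\theta'-\theta=x^\top(\beta'-\beta)$, this proves \eqref{eq:two}.

\emph{Step 3: the supremum norm when $(p,H)\ne(1,1)$.}
Let $J_0=\{j:\gamma_j\le T\}$, and $J_i=\{j:2^{i-1}T<\gamma_j\le2^iT\}$ for $i\ge1$.
Put $h_i=\sum_{j\in J_i}\gamma_j$. We close all the gaps outside $J_i$, by considering the weights
\[
\delta^{(i)}_\nu=\sign(\delta_\nu)\sum_{j\in J_i:\,\nu\in N_j}\gamma_j .
\]
Their path sums are
$v^{(i)}_\nu=\sum_{j\in J_i}\gamma_j(\chi_j(\nu)-\chi_j(\mathrm{root}))$.
The nonzero gaps of $v^{(i)}$ are exactly the $\gamma_j$ with $j\in J_i$, so
$\Gamma_{2^iT}(v^{(i)})=h_i$. Moreover, by \eqref{eq:layers} and \eqref{eq:P},
\[
\|\delta^{(i)}\|_2^2\le\sum_\nu|\delta^{(i)}_\nu|\,|\delta_\nu|
=\sum_{j\in J_i}\gamma_jP_j\le2^{p(1-i)}\Lambda h_i .
\]
Lemma~\ref{lem:tree} now gives
$h_i\le6H(2^{p(1-i)}\Lambda h_i)^{(1-\varepsilon)/2}(2^iT)^\varepsilon$, and therefore
\[
h_i\le(6H)^2\,\big(2^{p(1-i)}\Lambda\big)^{1-1/Q}\,(2^iT)^{1/Q}.
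\]
These bounds form a geometric sequence with ratio $2^{(1-p(Q-1))/Q}\le2^{-1/2}$.
Hence $\osc(v)=\sum_ih_i$ is at most a constant times $H^2\Lambda^{1-1/Q}T^{1/Q}$, as required.

\emph{Step 4: the supremum norm when $p=H=1$.}
Here $v_\nu=\delta_\nu$. By \eqref{eq:P}, Lemma~\ref{lem:one} applies to the positive coordinates
of $\delta$, and to those of $-\delta$, with $\varphi(s)=\Lambda\min\{1,T/s\}$.
Inequality \eqref{eq:P} also gives $\|\delta\|_\infty\le\Lambda$. Thus
\[
\|v\|_\infty^2\le2\int_0^\Lambda\varphi
\le2\Lambda T\big(1+\max\{0,\log(\Lambda/T)\}\big),
\]
which is the remaining case of \eqref{eq:sup}.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

\subsection{Breaking a Cycle}

Repeated observations can enforce linear constraints, by the usual penalty argument.

\begin{lemma}\label{lem:rigid}
Let $E$ be a set of pairs in $V$, let $w^\circ\in\setR^{D+1}$, and let
$U_E=\{z:\xi_a^\top z=\xi_b^\top z\text{ for all }(a,b)\in E\}$.
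There are datasets $\mathbf P_m$ such that, for every dataset $\mathbf G$, the MAP estimate for
$\mathbf G\cup\mathbf P_m$ converges to the minimizer of $\loss(\cdot\mid\mathbf G)$ on
$w^\circ+U_E$. If $w^\circ=0$, the $\mathbf P_m$ are balanced.
\end{lemma}

\begin{proof}
For $(a,b)\in E$, put $s^\circ=(\xi_a-\xi_b)^\top w^\circ$. Include $2m$ observations of this pair,
with the two extreme values, whose mean is within $R/m$ of $\Phi'(s^\circ)$.
Choose mean $0$ if $s^\circ=0$. Up to a constant, their loss at score difference $s$ is
\[
2m\big[\Phi(s)-\Phi(s^\circ)-\Phi'(s^\circ)(s-s^\circ)\big]+e_m(s-s^\circ),
\qquad|e_m|\le2R .
\]
The bracket is positive unless $s=s^\circ$, and both terms vanish on $w^\circ+U_E$.

Let $w_m$ be the MAP estimate and $\tilde w$ the constrained minimizer.
Then $\loss(w_m\mid\mathbf G)$ plus these terms at $w_m$ is at most
$\loss(\tilde w\mid\mathbf G)$. Since $\loss(\cdot\mid\mathbf G)$ grows quadratically, the $w_m$
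are bounded, and the brackets tend to $0$. So every limit point lies in $w^\circ+U_E$, and the
terms $e_m(s-s^\circ)$ tend to $0$. Every limit point then has loss at most
$\loss(\tilde w\mid\mathbf G)$, and must equal $\tilde w$.
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $\{a_j,b_j\}$, $1\le j\le n$, be disjoint subsets of $V$, where $n\ge2$ and $a_j=b_j$ is
allowed. Assume that $f=g$ or that none of them contains $0$. With indices modulo $n$, define
$s_j(z)=(\xi_{a_j}-\xi_{a_{j+1}})^\top z$ and
\[
U=\{z:\xi_{a_j}^\top z=\xi_{b_j}^\top z\text{ for all }j\},\qquad
\mathcal C=\{z\in U:s_j(z)\ge0\text{ for all }j<n\}.
\]
Let $w^\circ$ be orthogonal to $U$ and give score $B/2$ to each $a_j$ and $-B/2$ to each $b_j$.
Then there is $\hat u\in\mathcal C$ such that
\begin{equation}\label{eq:vi}
\hat u^\top z\ge\Delta\sum_{j<n}\tau_f\big(s_j(\hat u)-B\big)\,s_j(z)
\qquad\text{for all }z\in\mathcal C,
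\end{equation}
and there are datasets $\bD_m\supset\bD_m'$, differing by $\Delta$ removals, whose MAP estimates
converge to $w^\circ$ and $w^\circ+\hat u$. If $w^\circ=0$, the $\bD_m$ are balanced.
\end{lemma}

\begin{proof}
Let $\mathbf G$ contain $\Delta$ copies of each $(b_j,a_{j+1},R_f)$, and $\Delta$ copies of each
$(a_j,b_j,R_f)$ with $a_j\ne b_j$. It is a cycle, so it is balanced.
Remove the copies of $(b_n,a_1,R_f)$ to obtain $\mathbf G'$. For $z\in U$, up to constants,
\begin{align*}
\loss(w^\circ+z\mid\mathbf G)&=\tfrac12\|z\|_2^2-\Delta\sum_{j\le n}\Psi_f(s_j(z)-B),\\
\loss(w^\circ+z\mid\mathbf G')&=\tfrac12\|z\|_2^2-\Delta\sum_{j<n}\Psi_f(s_j(z)-B)=:J(z).
\end{align*}
Since $\sum_{j\le n}s_j=0$, the first function has zero gradient at $z=0$, and is minimized there.
Let $\hat u$ minimize $J$ on the convex cone $\mathcal C$. The derivative of $J$ at $\hat u$ in any
direction $z\in\mathcal C$ is nonnegative, which is \eqref{eq:vi}.

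Let $E$ consist of the pairs $(a_j,b_j)$ with $a_j\ne b_j$, and the pairs $(a_j,a_{j+1})$ with
$j<n$ and $s_j(\hat u)=0$. A neighborhood of $\hat u$ in $U_E$ lies in $\mathcal C$, so by
convexity $\hat u$ minimizes $J$ on $U_E$. By Lemma~\ref{lem:rigid}, we can take
$\bD_m=\mathbf G\cup\mathbf P_m$ and $\bD_m'=\mathbf G'\cup\mathbf P_m$.
\end{proof}

\subsection{Nested Embeddings (Theorem~\ref{thm:lower})}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $Q=2^H$ and $t=1+B$, and recall that $\sigma=\sigma_\beta$.
All constants below are positive and depend only on $H,f,g$. The value of $c$ may change from line
to line.

\emph{The construction.}
For an integer $q\ge2$, take the tree in which each node of depth $k-1$ has $q^{2^{k-1}}$ children,
for $1\le k\le H$. It has $n=q^{Q-1}$ leaves. It has $q^{2^k-1}$ nodes of depth $k$, each with
$q^{Q-2^k}$ leaves at or below it. Number the leaves from left to right, and replace the $j$th by
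two sibling leaves that carry entities $a_j$ and $b_j$. Each column of $x$ sums to $H$ and each row
to at most $2n/q$, so $\|x\|_2^2\le2Hn/q$.

Let $\sigma w^\circ$ be $B/2$ on the leaves $a_j$, $-B/2$ on the leaves $b_j$, and $0$ elsewhere.
The space $U$ consists of the vectors that agree on each such pair of leaves. Hence
$w^\circ\perp U$, and Lemma~\ref{lem:cycle} applies. For large $m$, the estimate for $\bD_m$
satisfies $\|\bar\beta\|_\infty\le B$, by convergence if $B>0$ and by balance if $B=0$.
These datasets contain no ratings, so the threshold stays at $0$.

It suffices to bound the limiting displacement $v_a=\xi_a^\top\hat u$ from below.
Put $\varrho=\sigma\|\hat u\|_2$. Passing to the limit in \eqref{eq:two} and \eqref{eq:linear}
gives
\begin{equation}\label{eq:limit}
\|v\|_2/\|x\|_2\le\varrho\le C\lambda\sqrt\eta,\qquad
\|v\|_\infty\ge\varrho^2/(4R\lambda).
\end{equation}
So both claims follow if we can choose $q$ such that $\|v\|_2/\|x\|_2\ge c\lambda\sqrt\eta$.

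\emph{Two alternatives.}
In the original tree, give weight $-(i-1)q^{Q-2^k}$ to each node of depth $k$ that is the $i$th
child of its parent. Copy the weight of each leaf to its two replacements, and call the resulting
vector $\sigma z$. It gives score $-(j-1)$ to $a_j$ and $b_j$. Thus $z\in\mathcal C$, and
$s_j(z)=1$ for $j<n$. Each level of the original tree contributes at most
$q^{2^k-1}q^{2Q-2^k}$ to the sum of squared weights, so
\[
\sigma^2\|z\|_2^2\le(H+1)\,q^{2Q-1}.
\]
Since $n-1\ge n/2$, one of the following holds.
\begin{itemize}
\item[(i)] At least $n/4$ indices $j<n$ have $s_j(\hat u)\le t$. Then \eqref{eq:vi} gives
$\|\hat u\|_2\|z\|_2\ge\Delta\tau_f(1)n/4$, and so $\varrho\ge c_1\lambda q^{-1/2}$.
\item[(ii)] At least $n/4$ indices $j<n$ have $s_j(\hat u)>t$. Since $\hat u\in\mathcal C$, some
$\ell\ge n/4+1$ coordinates of $v$ are pairwise at least $t$ apart. Their squares sum to at least
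$t^2(\ell^3-\ell)/12$. Hence $\|v\|_2\ge ctn^{3/2}$, and
$\|v\|_2/\|x\|_2\ge c_2tq^{Q-1/2}$.
\end{itemize}

\emph{The choice of $q$.}
Let $c_3=\min\{1,c_1^2/(2C^2)\}$.
If $\eta\le c_3/2$, take $q=\lfloor c_3/\eta\rfloor\ge2$. Then (i) would give
$\varrho\ge\sqrt2C\lambda\sqrt\eta$, contradicting \eqref{eq:limit}. So (ii) holds.
As $t=\lambda\eta^Q$ and $q\ge c_3/(2\eta)$, it gives $\|v\|_2/\|x\|_2\ge c\lambda\sqrt\eta$.

If $\eta>c_3/2$, take $q=2$. Then $t\ge\lambda\eta^Q\ge c\lambda$, and either alternative gives
$\varrho\ge c\lambda$. By \eqref{eq:limit}, $\|v\|_2\ge\|v\|_\infty\ge c\lambda$.
Since $\|x\|_2$ now depends only on $H$, the proof is complete.
\end{proof}

\subsection{Each Embedding (Theorem~\ref{thm:each})}\label{app:each}

\begin{proof}[Proof of Theorem~\ref{thm:each}]
For balanced $\bD$, we have $y=0$ and $\bar\theta=0$. By \eqref{eq:unif}, Lemma~\ref{lem:cut}
applies with $K=\Delta$ and $\rho=\min\{1,1/\gamma\}$. Then \eqref{eq:energy} gives
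$\|u\|_2^2\le\Delta\Gamma_1(v)$, which is the upper bound.

Conversely, let $z$ satisfy $\|z\|_2^2\le\Delta\Gamma_1((\xi_a^\top z)_a)$.
List $V$ as $a_1,\dots,a_n$ by decreasing $\xi_a^\top z$. Apply Lemma~\ref{lem:cycle} with
$b_j=a_j$, $B=0$ and $w^\circ=0$. Then $z\in\mathcal C$.
Testing \eqref{eq:vi} against $\hat u+z$ and using \eqref{eq:unif}, we get
\[
\|\hat u\|_2^2+\|\hat u\|_2\|z\|_2
\ge\Delta\sum_{j<n}\frac{s_j(\hat u)+s_j(z)}{s_j(\hat u)+1}
\ge\Delta\sum_{j<n}\min\{1,s_j(z)\}\ge\|z\|_2^2 .
\]
Hence $\|\hat u\|_2\ge\frac{\sqrt5-1}2\|z\|_2$. The vector $\hat u$ is a limit of admissible
displacements, so taking the supremum over $z$ gives the lower bound.
\end{proof}

\subsection{The Condorcet Cycle (Theorem~\ref{thm:exact})}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Extremality.}
Let $n=A+1$, and index $\pi$ along the path. Put $\Pi_j=\pi_1+\dots+\pi_j$ and
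$\gamma_j=\pi_j-\pi_{j+1}=2\Pi_j-\Pi_{j-1}-\Pi_{j+1}$.
By \eqref{eq:foc}, each score is $\sigma^2$ times the corresponding residual. Hence
\begin{equation}\label{eq:path}
\Pi_0=\Pi_n=0,\qquad \Pi_j=\lambda\,\tau(\gamma_j)>0\quad(0<j<n).
\end{equation}
At an index that maximizes $\Pi_j$, we have $\gamma_j\ge0$. So $\Pi_j\le\lambda\tau(0)$ for all
$j$, and \eqref{eq:path} shows that all the $\gamma_j$ are nonnegative.

Now let $\bD$ be balanced, so that $\bar\theta=0$. Let $P_j$ be the sum of the $j$ largest
coordinates of $\bar\theta'$. Lemma~\ref{lem:cut}, with $K=R\Delta$ and $\rho=\tau(\gamma)/R$,
gives
\[
P_0=P_n=0,\qquad P_j\le\lambda\,\tau(2P_j-P_{j-1}-P_{j+1})\quad(0<j<n).
\]
If $P-\Pi$ had a positive maximum at $j$, then $2P_j-P_{j-1}-P_{j+1}\ge\gamma_j$, and so
$P_j\le\lambda\tau(\gamma_j)=\Pi_j$, a contradiction. Thus $P\le\Pi$, which means that $\pi$
majorizes $\bar\theta'$. A vector majorized by $\pi$ is a convex combination of permutations of
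$\pi$ \citep{marshall}. This proves the claim on norms.

\emph{The bounds on $W$.}
The loss of the path is invariant under $\pi_j\mapsto-\pi_{n+1-j}$. By uniqueness,
$\pi_j=-\pi_{n+1-j}$, and so $\|\pi\|_\infty=\pi_1$.
Apply Lemma~\ref{lem:one} to the positive coordinates of $\pi$, with $\varphi=\lambda\tau$.
This is allowed by \eqref{eq:path}, since replacing the next coordinate by $0$ can only shrink the
last gap. We get $\pi_1^2\le2\lambda\Psi(\pi_1)\le2\lambda R\pi_1$.
So $W\le2\lambda R$, and the upper bound in \eqref{eq:W} follows.

For the lower bound, take $n=2m+1$, so that $\pi_{m+1}=0$. Then $\Pi_1\le\dots\le\Pi_m$.
Hence $\gamma_1\ge\dots\ge\gamma_m$, and $\gamma_m\le W/m$. We have
\[
W^2\ge\pi_1^2\ge2\sum_{j\le m}\gamma_j\pi_{j+1}
=2\int_0^\infty\sum_{j\le m:\,\gamma_j>r}\pi_{j+1}\,dr .
\]
For $r\ge\gamma_m$, let $i$ be the first index with $\gamma_i\le r$. The inner sum equals
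$\Pi_i-\pi_1$, which is at least $\lambda\tau(r)-W$. Integrating over $[\gamma_m,s]$ and letting
$m\to\infty$ gives $W^2\ge2\lambda\Psi(s)-2Ws$. Thus $(W+s)^2\ge2\lambda\Psi(s)$.

\emph{The two root laws.}
For the $k$-ary law, $\Psi(s)=-\log\int e^{s(r-R)}\,df(r)$ increases to $\log k$.
The claims follow from \eqref{eq:W} with $s=\lambda^{1/4}$.
For the uniform law, $\Psi(s)=\log s+O(1)$ as $s\to\infty$. Taking $s=\sqrt\lambda$ gives
$W\ge(1-o(1))\sqrt{\lambda\log\lambda}$. Inserting $W\le2\lambda$ in the upper bound gives
$W^2=O(\lambda\log\lambda)$, and inserting this in turn gives
$W^2\le(1+o(1))\lambda\log\lambda$.
\end{proof}

\end{document}
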